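# How Many Features Do Multicategory Large-Margin Unified Machines Need to Estimate Probabilities?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multicategory Large-margin Unified Machine (MLUM) of Zhang and Liu comes with a formula that turns classification functions into class probabilities. The formula is exact when the classification function is unrestricted. We determine what it costs under linear learning. Fix the tail parameter $a>0$ and a confidence level, and ask how many features are needed before each of $k$ classes can be predicted with that confidence somewhere in the input space. Softmax needs one feature. For the MLUM, with negative estimates clipped, the answer depends on the reinforcement weight $\gamma$. If $(1-\gamma)k$ exceeds a constant, as it eventually does for every fixed $\gamma<1$, the answer is of order $k$. If $(1-\gamma)k$ is below another constant, as for $\gamma=1$, it is of order

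$$\frac{\log(1+k\Delta)}{\log(1+\Delta)},\qquad \Delta=(1+c)\,k^{-1/(a+1)},$$

uniformly in the hardness parameter $c\in[0,\infty)$. For fixed $c$ this is $k^{1/(a+1)}\log k$. The lower bounds hold for every linear fit, and they are attained by problems for which the linear model is correct. The main tool is a sharp rank inequality for matrices with unit diagonal whose off-diagonal entries are nearly nonpositive.

**Keywords:** large-margin; lower bound; matrix rank; probability estimation; soft classification

## 1. Introduction

Many applications require a classifier to report how sure it is. Large-margin methods usually do so by inverting the relation between the class probabilities and the minimizer of the conditional loss. That relation is derived one input at a time, with the $k$ scores free to move. Under linear learning with $d$ features, the scores lie in a space of dimension at most $d+1$, which may be far smaller than $k$. Can the inverted formula still produce useful probabilities?

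Liu et al. (2011) introduced the binary LUM loss, which has a tail parameter $a$ and a parameter $c$ that moves it from soft to hard classification. Zhang and Liu (2013) extended it to $k$ classes by mixing two terms with a weight $\gamma$. They proved Fisher consistency, derived a probability formula, and obtained a fast convergence rate when the function space contains the pointwise minimizer. One of their experiments prompted our question. Their Example 4 has twenty classes, two covariates and Bayes error $0.1$. The reported mean absolute error of the probabilities is about $0.08$ for all fifteen parameter choices, whereas the constant guess $1/20$ has average error per class at most $0.095$.

Later work has produced comparison inequalities for LUM losses (Benabid et al., 2021) and smooth multicategory losses with linear regret bounds (Cao et al., 2025; Mohri and Zhong, 2026). These results do not say which probabilities a low-dimensional model can express. Doğan et al. (2016) observed that SVMs based on absolute margins can classify poorly in low dimension. Rank restrictions on probabilities have mainly been studied as the softmax bottleneck (Yang et al., 2018; Zucchet et al., 2026). That bottleneck does not limit the probability of the predicted class (Godey and Artzi, 2026). We know of no earlier lower bound on the dimension needed by the MLUM formula.

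We show that for the MLUM even the probability of the predicted class is limited. For fixed $a$ and a fixed confidence level, our findings are as follows.

- For each fixed $\gamma<1$, confident prediction of all classes by a linear MLUM requires order $k$ features, whatever the finite value of $c$.
- For $\gamma=1$ and fixed $c$, the exact order is $k^{1/(a+1)}\log k$. We also find its exact dependence on $c$. Harder classifiers need fewer features.
- With $o(\cdot)$ of these numbers of features, and a unique, balanced Bayes rule with error $R^*$, every linear fit has total variation error at least $1/2-R^*-o(1)$. The linear model can then be correct only if $R^*\to1$.
- For fixed $c$ and a fixed Gaussian kernel on a ball of fixed dimension, confident prediction of all classes requires a norm that is superpolynomial in $k$.

Section 2 recalls the MLUM and defines the problem. Section 3 gives the lower bounds, matching examples and consequences. Section 4 presents the rank inequality and compares it with earlier work. Section 5 contains a discussion, and the proofs are in the appendices.

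## 2. Methodology

### 2.1 Background on the MLUM Family

For $a>0$ and $c\in[0,\infty)$, the LUM loss is

$$\ell(t)=\begin{cases}1-t,& t<\frac{c}{1+c},\\[2pt] \frac1{1+c}\left(\frac{a}{(1+c)t-c+a}\right)^a,& t\ge \frac c{1+c}.\end{cases}$$

For $k\ge2$ and $\gamma\in[0,1]$, the MLUM loss is

$$V(\mathbf f,y)=\gamma\,\ell(f_y)+(1-\gamma)\sum_{j\ne y}\ell(-f_j),\qquad \sum_{j=1}^kf_j=0 .$$

All classification functions below obey the sum-to-zero constraint. We call $\mathbf f$ *linear* if $f_j(\mathbf x)=\mathbf x^T\beta_j+b_j$ on $\mathbb R^d$, with $d\ge1$. The coordinates of $\mathbf x$ may be arbitrary basis functions or learned features.

Throughout, we write

$$p=a+1,\quad \eta=1-\gamma,\quad \tau=c/a,\quad \mathbf u=\frac{1+c}{a}\,\mathbf f,\quad w(t)=\{1+(t-\tau)_+\}^p ,$$

so that $\ell'(f_i)=-1/w(u_i)$. The positive and negative parts of $t$ are $t_+,t_-\ge0$.

### 2.2 Probability Estimation

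Let $A_i=\gamma/w(u_i)$ and $B_i=\eta/w(-u_i)$. The estimate in Theorem 3 of Zhang and Liu (2013) is

$$\hat P_i=\frac{B_i+\lambda}{A_i+B_i},\qquad\text{with $\lambda$ determined by }\sum_i\hat P_i=1. \tag{1}$$

The conditional loss $\sum_yP_yV(\mathbf f,y)$ is convex, with partial derivatives $B_i-P_i(A_i+B_i)$. Hence $\mathbf f$ minimizes it under the constraint if and only if $\mathbf P=\hat{\mathbf P}$. Wherever (1) is a probability vector, no other conversion can be Fisher consistent.

We say that *the linear model is correct* if some linear $\mathbf f$ minimizes the conditional loss at almost every input. This is condition (10) of Zhang and Liu (2013) for linear learning, which their Theorem 5 assumes.

For $\gamma=1$, formula (1) reads $\hat P_j=w(u_j)/\sum_iw(u_i)$. This case also covers the angle-based classifier with LUM loss (Zhang and Liu, 2014). For $\gamma<1$, some entries may be negative, and we use the clipped estimate

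$$\bar P_j=(\hat P_j)_+\Big/\sum_i(\hat P_i)_+ .$$

Zhang and Liu (2013) repair negative entries by subtracting the smallest entry and renormalizing. We write $\hat{\mathbf P}^s$ for this repair, applied when a negative entry is present. Corollary 5 covers all three versions.

**Definition.** Let $\theta\in(0,1)$. A classification function $\mathbf f$ *$\theta$-resolves* class $j$ if, at some input $\mathbf x$, we have $f_j(\mathbf x)=\max_if_i(\mathbf x)$ and $\bar P_j(\mathbf x)\ge\theta$. Let $d^*$ be the least $d$ for which some linear $\mathbf f$ $\theta$-resolves all $k$ classes.

This is a weak requirement. Softmax meets it with $d=1$: take the scores $t(2jx-j^2)$ with $t$ large, and evaluate them at $x=1,\dots,k$.

## 3. Statistical Properties

Define

$$\Phi(n,\delta)=\frac{\log(1+n\delta)}{\log(1+\delta)},\qquad D(k,c)=\Phi\big(k,(1+c)k^{-1/p}\big).$$

We have $1\le\Phi(n,\delta)\le n$. Changing either argument by a bounded factor changes $\Phi$ by a bounded factor. Both facts follow from $\log(1+x)\le\log(1+Cx)\le C\log(1+x)$ for $C\ge1$.

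### 3.1 Lower Bounds

We begin with the shape of a score vector that yields a confident prediction.

**Lemma 1** *Suppose that $\sum_iu_i=0$, $u_j=\max_iu_i$ and $\bar P_j\ge\theta$.*

*(i) If $\eta>0$, then $\|\mathbf u\|_1\le 2u_j/(\eta\theta)$.*

*(ii) If $\eta k\ge16/\theta^2$, then $k\theta/(2p)\le\|\mathbf u\|_1\le 8u_j/\theta$.*

*(iii) In all cases, $\sum_iw(u_i)\le(2+\eta k)\,w(u_j)/\theta$.*

In the first two cases a single score carries a fixed share of the $\ell_1$ norm. A trace argument then limits the number of resolved classes.

**Theorem 2** *Let $a>0$, $c\in[0,\infty)$ and $\gamma<1$. A linear function on $\mathbb R^d$ $\theta$-resolves at most $2(d+1)/\{(1-\gamma)\theta\}$ classes. If $(1-\gamma)k\ge16/\theta^2$, it $\theta$-resolves at most $8(d+1)/\theta$ classes.*

For instance, with two covariates and $\gamma=0$, at most seven classes can ever receive clipped probability $0.8$.

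When $\gamma=1$, many moderate positive scores can balance the negative ones, so one score need not dominate. The next theorem quantifies how much this can help.

**Theorem 3** *For $a>0$ and $\theta\in(0,1)$ there is $\kappa=\kappa(a,\theta)>0$ with the following property. For all $k\ge2$, $c\in[0,\infty)$ and $\gamma\in[0,1]$, if a linear function on $\mathbb R^d$ $\theta$-resolves at least $\theta k$ classes, then*

$$d\ge\kappa\,D(k,c).$$

*For $\gamma=1$, this remains true if the requirement $f_j=\max_if_i$ is removed from the definition.*

### 3.2 Matching Examples

Both bounds are attained by problems in which the MLUM probabilities are the true ones.

**Theorem 4** *Fix $a>0$ and $\theta\in(0,1)$. For all $k\ge2$, $c\in[0,\infty)$ and $\gamma\in[0,1]$, there is a distribution on $\mathbb R^d\times\{1,\dots,k\}$, with $d\le k-1$, such that:*

- *$\mathbf X$ is uniform on $k$ points $\mathbf x_1,\dots,\mathbf x_k$;*
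- *the unique Bayes label at $\mathbf x_j$ is $j$, and $P_j(\mathbf x_j)\ge\theta$;*
- *the linear model is correct, and a linear minimizer $\theta$-resolves every class.*

*If $(1-\gamma)k\le(1-\theta)2^{-a-3}$, one can take $d\le C(a,\theta)\,D(k,c)$.*

Theorems 2–4 give our main conclusion. With constants depending only on $a$ and $\theta$,

$$d^*\asymp\begin{cases}k,&(1-\gamma)k\ge16/\theta^2,\\[2pt] D(k,c),&(1-\gamma)k\le(1-\theta)2^{-a-3}.\end{cases}\tag{2}$$

In the second regime, the passage from soft to hard classification is as follows.

| Hardness parameter | Order of $d^*$ |
|---|---|
| $c$ fixed | $k^{1/(a+1)}\log k$ |
| $1+c\le k^{1/(a+1)}$ | $k^{1/(a+1)}(\log k)/(1+c)$ |
| $c\asymp k^{1/(a+1)}$ | $\log k$ |
| $c\ge k^{1/(a+1)+\epsilon}$, with $\epsilon>0$ fixed | $1$ |

The tuned MLUM of Zhang and Liu (2013) uses $a=1$ and a fixed finite grid for $(c,\gamma)$. As $k$ grows, its members with $\gamma=1$ need order $\sqrt k\log k$ features. All its other members need order $k$.

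### 3.3 Error of the Estimated Probabilities

Consider a sequence of problems with $k\to\infty$ and Bayes errors $R^*$. The parameter $a$ is fixed, while $c$, $\gamma$ and $d$ may depend on $k$.

**Assumption A.** The Bayes label $y^*(\mathbf X)$ is almost surely unique, and $\Pr\{y^*(\mathbf X)=j\}\le C_0/k$ for all $j$, with $C_0$ fixed.

**Corollary 5** *Under Assumption A, suppose either that $d=o(D(k,c))$, or that $d=o(k)$ and $(1-\gamma)k\to\infty$.*

*(i) Uniformly over linear $\mathbf f$, each estimate $\tilde{\mathbf P}\in\{\hat{\mathbf P},\bar{\mathbf P},\hat{\mathbf P}^s\}$ satisfies*

$$\mathbb E\,\tfrac12\|\tilde{\mathbf P}(\mathbf X)-\mathbf P(\mathbf X)\|_1\ge\tfrac12-R^*-o(1).$$

*For $\gamma=1$, the right side improves to $1-R^*-o(1)$.*

*(ii) If the linear model is correct, then $R^*\to1$.*

Part (i) holds for every sample size and penalty, because it holds for every $\mathbf f$. Part (ii) shows that, in these dimensions, the assumption behind the fast rate of Zhang and Liu (2013) excludes all problems with nonvanishing Bayes accuracy.

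**Remark 1.** For the clipped estimate and $0<\gamma<1$, the constant $1/2$ is optimal. Let $\mathbf X$ be uniform on equally spaced points $\mathbf x_1,\dots,\mathbf x_{k-1}$ of the unit circle, with $k\ge6$, and let $Y=j$ at $\mathbf x_j$. Choose $\cos\{2\pi/(k-1)\}<\rho<1$. Set $u_i(\mathbf x)=t(\mathbf x^T\mathbf x_i-\rho)$ for $i<k$, and $u_k=t(k-1)\rho$. As $t\to\infty$, formula (4) below shows that $\bar{\mathbf P}(\mathbf x_j)$ tends to the uniform distribution on $\{j,k\}$.

### 3.4 Kernel Learning

A universal kernel removes the restriction on dimension. For the Gaussian kernel, the cost reappears in the norm that the MLUM penalizes.

**Corollary 6** *Fix $a,c,\theta,d$ and $\sigma>0$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\exp\{-\|\mathbf x-\mathbf x'\|^2/(2\sigma^2)\}$ on the unit ball of $\mathbb R^d$. Suppose that $f_j=g_j+b_j$, with $g_j\in\mathcal H$, and that $\mathbf f$ $\theta$-resolves at least $\theta k$ classes. Put $m=k$ if $(1-\gamma)k\ge16/\theta^2$, and $m=k^{1/(a+1)}\log k$ otherwise. Then, for all large $k$,*

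$$\max_j\|g_j\|_{\mathcal H}\ge\exp(\kappa\, m^{1/d}\log m),$$

*where $\kappa>0$ depends only on the fixed quantities.*

For softmax, norm $O(k^{2/d}\log k)$ suffices. One takes a multiple of the kernel centered at each of $k$ grid points.

## 4. A One-Sided Rank Inequality

Theorems 3 and 4 rest on the following result.

**Theorem 7** *Let $\delta>0$. Consider real $n\times n$ matrices $M$ with unit diagonal such that $\sum_i(M_{ij})_-\le n\delta$ for every $j$.*

*(i) Among those whose off-diagonal entries are nonpositive, the minimum rank lies between two absolute positive multiples of $\Phi(n,\delta)$.*

*(ii) Let $p>1$, $L\ge1$ and $\delta\ge n^{-1/p}$. If $\sum_{i\ne j}(M_{ij})_+^p\le L^p$ for every $j$, then $\operatorname{rank}M\ge\kappa(p,L)\,\Phi(n,\delta)$, with $\kappa(p,L)>0$.*

The classical comparison is Alon (2009), who proved that a matrix with unit diagonal and off-diagonal entries at most $\epsilon$ in absolute value has rank $\Omega\{\log n/(\epsilon^2\log(1/\epsilon))\}$, for $n^{-1/2}\le\epsilon<1/4$. Milo (2026) gave an analogue for triangular matrices. Our matrices may have large negative entries, so they need not satisfy these hypotheses. The standard trace argument gives only order $n/(1+n\delta)$, which misses the logarithm.

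The closest ideas come from the approximation of nonsymmetric convex bodies by polytopes. There the scale $r/\log N$, for $N$ vertices in dimension $r$, was obtained by Brazitikos et al. (2017) and Naszódi (2019). Huang and Rudelson (2026) proved it sharp for centered bodies, using two families of vectors with nonpositive off-diagonal inner products. Part (i) is a matrix counterpart of that phenomenon. The MLUM requires part (ii), in which the positive entries may have as much total mass as the negative ones. We handle them through the next lemma.

**Lemma 8** *Let $M=I-N+E$ be a real $m\times m$ matrix of rank at most $r$. Suppose that $N$ has nonnegative entries and zero diagonal, that $\sum_{i,j}N_{ij}\le\delta m^2$, and that $E$ has operator norm at most $\varepsilon$. Then*

$$e^{-42}(1+\delta)^{-28r}\le 28\,r/m+8\varepsilon. \tag{3}$$

The proof puts an asymmetric exponential density on the column space, and then shrinks the space while translating it along one column. This is an infinitesimal form of the homothety in Lemma 2.1 of Naszódi (2019). In this form the perturbation $E$ enters only through its operator norm.

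## 5. Discussion

All three MLUM parameters affect which probabilities a linear model can express. A weight of order $1/k$ on the second term of the loss is enough to force order $k$ features. Without that term, the tail parameter $a$ sets the exponent of $k$, and increasing $c$ lowers the requirement. When probabilities are wanted for many classes, it may therefore be worthwhile to take $\gamma=1$ and to let the grid for $a$ or $c$ depend on $k$.

The results have three limitations. First, they concern probabilities, and do not bound the misclassification rate of the argmax rule or the error of a separately refitted probability model. Second, when $(1-\gamma)k$ lies between the two constants in (2), we show only that $\kappa D(k,c)\le d^*\le k-1$. Third, the constant in Theorem 3 is far from optimized, so only Theorem 2 gives useful numbers for small $k$.

## Appendix A. Proof of Lemma 1

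Put $\mu=\lambda+\eta$, $w_i=w(u_i)$, $h_i=\eta\{1-1/w(-u_i)\}$ and $\phi(v)=v/(\gamma+\eta v)$. Then (1) becomes

$$\hat P_i=\begin{cases}\mu\,\phi(w_i),&u_i\ge-\tau,\\[2pt] (\mu-h_i)/(1-h_i),&u_i<-\tau.\end{cases}\tag{4}$$

Here $0\le h_i\le\eta$ and $h_i<1$. On $[1,\infty)$ the function $\phi$ is nondecreasing and at least $1$, and

$$\tfrac12\min(v,1/\eta)\le\phi(v)\le\min(v,1/\eta).$$

If $\mu\le0$, all entries in (4) are nonpositive. If $\mu\ge1$, all are at least $1$. Therefore $0<\mu<1$. It follows that the $\hat P_i$ are ordered as the $u_i$, with ties allowed, and that $\hat P_i\le\mu w_i$. Also, $\hat P_i\ge\mu-h_i$ whenever $h_i\le\mu$. Summing this last inequality when $\mu>\eta$ shows that $\mu\le\eta+1/k$ in all cases.

Now $u_j\ge0$ and $\sum_i(\hat P_i)_+\ge1$. The hypothesis thus gives

$$\mu\,\phi(w_j)\ge\theta,\qquad \sum_i(\hat P_i)_+\le\mu\,\phi(w_j)/\theta. \tag{5}$$

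(i) Each positive coordinate has $\hat P_i\ge\mu$, so by (5) there are at most $1/(\eta\theta)$ of them. Each is at most $u_j$, and together they sum to $\|\mathbf u\|_1/2$.

(ii) By (5), $\mu\ge\theta\eta$, and at most $2/(\eta\theta)\le k\theta/8$ indices have $\hat P_i\ge\mu/2$. Every other index has $u_i<-\tau$ and $h_i>\mu/2\ge\theta\eta/2$. Since $1-(1+s)^{-p}\le ps$ for $s\ge0$, such an index has $-u_i\ge\tau+\theta/(2p)$. There are at least $k/2$ of these indices. Hence $S=\|\mathbf u\|_1/2$ satisfies

$$S\ge k\theta(\tau+1/p)/4, \tag{6}$$

which proves the lower bound.

By (5) again, $\sum_{u_i>0}\min(w_i,1/\eta)\le2/(\eta\theta)$. So at most $2/\theta$ positive coordinates have $w_i\ge1/\eta$, and they contribute at most $2u_j/\theta$ to $S$. The remaining positive coordinates satisfy $\sum w_i\le k\theta/8$. Bernoulli's inequality gives $u_i\le\tau+(w_i-1)/p\le(\tau+1/p)w_i$, so by (6) they contribute at most $S/2$. Thus $S\le4u_j/\theta$.

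(iii) The ratio $v/\phi(v)$ is nondecreasing, so (5) gives

$$\sum_{u_i\ge-\tau}w_i\le\frac{w_j}{\phi(w_j)}\sum_{u_i\ge-\tau}\phi(w_i)\le w_j/\theta .$$

The other indices have $w_i=1$ and contribute at most $k$. Finally, $w_j\ge\theta/\mu\ge\theta k/(1+\eta k)$, that is, $k\le(1+\eta k)w_j/\theta$. ∎

## Appendix B. Proof of Theorem 2

Both bounds exceed $k$ if $\theta\le1/k$, so assume $\theta>1/k$. Let $T$ be the set of resolved classes, and let $\mathbf u^j$ be a rescaled score vector that resolves $j\in T$. The zero vector gives uniform probabilities, so $u^j_j>0$.

The matrix $(u^j_i/u^j_j)_{i,j\in T}$ has rank at most $d+1$ and trace $|T|$. The modulus of each eigenvalue is at most the largest $\ell_1$ norm of a column. Therefore

$$|T|\le(d+1)\max_{j\in T}\|\mathbf u^j\|_1/u^j_j. \tag{7}$$

Now apply Lemma 1(i) and (ii). ∎

## Appendix C. Proof of Theorem 3

We first prove a claim that is used again in Appendix F.

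*Claim.* Let $K\ge1$, and let $T\subseteq\{1,\dots,k\}$ have size $n\ge\theta k$. Suppose that the vectors $\mathbf u^j$, $j\in T$, each sum to zero, lie in a space of dimension $r\ge1$, and satisfy

$$\sum_iw(u^j_i)\le K\,w(u^j_j). \tag{8}$$

Then $r\ge\kappa(a,\theta,K)\,D(k,c)$.

Since $D(k,c)\le k$, we may assume that $k\ge2^pK$. Put $L=2K^{1/p}$ and $s_j=u^j_j-\tau$. As $w\ge1$, inequality (8) gives $w(u^j_j)\ge k/K$. Hence

$$s_j\ge(k/K)^{1/p}-1\ge k^{1/p}/L\ge1 .$$

Let $\mathbf y^j=(\mathbf u^j-\tau\mathbf 1)/s_j$. Then $y^j_j=1$, and (8) gives

$$\sum_i(y^j_i)_+^p\le K(1+s_j)^p/s_j^p\le L^p.$$

By the sum-to-zero constraint and Hölder's inequality,

$$\sum_i(y^j_i)_-=\sum_i(y^j_i)_++k\tau/s_j\le L(1+\tau)k^{1-1/p}\le n\delta,$$

where $\delta=L(1+\tau)k^{-1/p}/\theta\ge n^{-1/p}$. The matrix $(y^j_i)_{i,j\in T}$ has rank at most $r+1$, so Theorem 7(ii) yields $2r\ge\kappa(p,L)\Phi(n,\delta)$. The arguments $n$ and $\delta$ are within bounded factors of $k$ and $(1+c)k^{-1/p}$. This proves the claim.

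We now prove the theorem. If $\eta k\ge16/\theta^2$, Theorem 2 gives $d\ge\theta^2k/16\ge\theta^2D(k,c)/16$. Otherwise Lemma 1(iii) gives (8) with $K=(2+16/\theta^2)/\theta$, and we apply the claim with $r\le d+1\le2d$. If $\gamma=1$, the inequality $\hat P_j\ge\theta$ alone gives (8) with $K=1/\theta$. ∎

## Appendix D. Proof of Theorem 4

It suffices to find sum-to-zero vectors $\mathbf u^1,\dots,\mathbf u^k$, spanning a space of the required dimension, such that $\hat{\mathbf P}(\mathbf u^j)$ is a probability vector whose $j$th entry is the unique maximum and is at least $\theta$. Indeed, let $\mathbf x_j$ be the coordinates of $\mathbf u^j$ in a basis of that space, and set $\mathbf P(\mathbf x_j)=\hat{\mathbf P}(\mathbf u^j)$. By Section 2.2, the linear map taking $\mathbf x_j$ to $a\mathbf u^j/(1+c)$ minimizes the conditional loss at every $\mathbf x_j$.

For general $\gamma$, take $\mathbf u^j=t(k\mathbf e_j-\mathbf 1)$ with $t>0$. The entries $\hat P_i$ with $i\ne j$ are equal, and (1) gives

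$$(1-\hat P_j)\Big\{A_j+B_j+\frac{A_i+B_i}{k-1}\Big\}=A_j+B_i .$$

The right side is positive and tends to zero as $t\to\infty$. The expression in braces is at least $\eta+\gamma/(k-1)>0$. So every large $t$ works, with $d=k-1$.

For the second assertion, put $Q=2^{p+1}/(1-\theta)$, so that the hypothesis reads $\eta\le1/(2Qk)$. Let $s=(Qk)^{1/p}$ and $\delta=(1+\tau)/s$. Take a $k\times k$ matrix $M$ of minimum rank in Theorem 7(i). The mean $m_j$ of its $j$th column lies in $[-\delta,1/k]$. Define

$$\mathbf u^j=(\tau+s-1)\,\frac{M\mathbf e_j-m_j\mathbf 1}{1-m_j}.$$

These vectors sum to zero, and span a space of dimension at most $\operatorname{rank}M\le C(a,\theta)D(k,c)$. We have $w(u^j_j)=Qk$. For $i\ne j$,

$$u^j_i\le(\tau+s-1)\frac{\delta}{1+\delta}\le\tau+1,$$

so $w(u^j_i)\le2^p\le Q$.

Use the notation of Appendix A at $\mathbf u^j$. Summing $\hat P_i\le\mu w_i$ gives $1\le2Qk\mu$. Thus $\mu\ge\eta$, and all entries in (4) are nonnegative. In particular $\hat P_j\le1$, so

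$$\mu\le1/\phi(Qk)\le1/(Qk)+\eta\le2/(Qk).$$

Consequently $1-\hat P_j\le2^pk\mu\le1-\theta$. Since $\gamma>0$, the function $\phi$ is strictly increasing, and $\hat P_j$ is the unique maximum. ∎

## Appendix E. Proof of Corollary 5

Fix $\theta\in(0,1/2)$. By Theorems 2 and 3, for all large $k$ every linear $\mathbf f$ $\theta$-resolves fewer than $\theta k$ classes. The probability that $y^*(\mathbf X)$ is one of them is at most $C_0\theta$.

(i) Let $j$ be an unresolved class. Where $f_j$ is maximal, $\bar P_j<\theta$. Elsewhere another class has at least as large an estimate, so $\bar P_j\le1/2$. Hence $\mathbb E\bar P_{y^*}\le1/2+C_0\theta$. For $\gamma=1$, the last assertion of Theorem 3 gives $\mathbb E\bar P_{y^*}\le\theta+C_0\theta$ instead. Now

$$\mathbb E\,\tfrac12\|\bar{\mathbf P}-\mathbf P\|_1\ge\mathbb E(P_{y^*}-\bar P_{y^*})=1-R^*-\mathbb E\bar P_{y^*}.$$

As $\theta$ is arbitrary, the result for $\bar{\mathbf P}$ follows.

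For the raw estimate, let $\nu=\sum_i(\hat P_i)_-$. Then

$$\|\bar{\mathbf P}-\mathbf P\|_1\le\nu+\|\hat{\mathbf P}_+-\mathbf P\|_1=\|\hat{\mathbf P}-\mathbf P\|_1.$$

For the shifted estimate, let $b=\max_i(\hat P_i)_-$. Since $\nu\le kb$, we have $\hat P^s_j=(\hat P_j+b)/(1+kb)\le\bar P_j+1/k$. The argument for $\bar{\mathbf P}$ therefore applies with an additional error $1/k$.

(ii) For a linear pointwise minimizer, $\bar{\mathbf P}=\mathbf P$ almost surely. Since $y^*$ is unique, $f_{y^*}$ is maximal. Hence $1-R^*=\mathbb E\bar P_{y^*}\le\theta+C_0\theta$ for all large $k$. ∎

## Appendix F. Proof of Corollary 6

The kernel equals $\sum_\alpha\varphi_\alpha(\mathbf x)\varphi_\alpha(\mathbf x')$, where $\alpha$ runs over multi-indices and

$$\varphi_\alpha(\mathbf x)=e^{-\|\mathbf x\|^2/(2\sigma^2)}(\mathbf x/\sigma)^\alpha/\sqrt{\alpha!}.$$

Each $g\in\mathcal H$ has an expansion in these functions whose coefficient vector has Euclidean norm $\|g\|_{\mathcal H}$. For an integer $t\ge1$ and $s=\|\mathbf x\|^2/\sigma^2$,

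$$\sum_{|\alpha|\ge t}\varphi_\alpha(\mathbf x)^2=e^{-s}\sum_{l\ge t}s^l/l!\le\sigma^{-2t}/t! .$$

Let $\Gamma=\max_j\|g_j\|_{\mathcal H}$. Remove the terms with $|\alpha|\ge t$ from $\mathbf u(\mathbf x)$, and subtract the mean of the coordinates. The resulting vectors $\mathbf v(\mathbf x)$ sum to zero, lie in a space of dimension at most $t^d+1$, and satisfy

$$\|\mathbf v(\mathbf x)-\mathbf u(\mathbf x)\|_\infty\le\frac{2(1+c)\Gamma}{a\,\sigma^t\sqrt{t!}}. \tag{9}$$

Suppose that the right side of (9) is at most $1$, and consider an input that resolves class $j$.

If $\eta k\ge16/\theta^2$, Lemma 1(ii) gives $u_j\ge k\theta^2/(16p)\ge2$ for large $k$. Then $v_j\ge u_j/2$ and $\|\mathbf v\|_1\le\|\mathbf u\|_1+k\le C(a,\theta)v_j$. The trace bound (7) applies to $\mathbf v$, with $t^d+1$ in place of $d+1$.

Otherwise, we use $2^{-p}\le w(v_i)/w(u_i)\le2^p$. By Lemma 1(iii), $\mathbf v$ satisfies (8) with $K=4^p(2+16/\theta^2)/\theta$, and the claim of Appendix C applies.

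In either case $t^d+1\ge\kappa'm$ for a constant $\kappa'>0$. For large $k$ this fails at $t=\lfloor(\kappa'm/3)^{1/d}\rfloor$. For that $t$, the right side of (9) must exceed $1$, and Stirling's formula finishes the proof. ∎

## Appendix G. Proof of Theorem 7

This proof uses only Lemma 8. Write $r=\operatorname{rank}M\ge1$.

*Lower bound in (i).* Lemma 8 with $E=0$ gives $n\le Cr(1+\delta)^{28r}$, where $C=28e^{42}$. By Bernoulli's inequality,

$$1+n\delta\le(1+Cr\delta)(1+\delta)^{28r}\le(1+\delta)^{(C+28)r}.$$

Thus $r\ge\Phi(n,\delta)/(C+28)$.

*Upper bound in (i).* Let $0<h\le1/2$ and $s\ge1$, and put $l=\lceil\log s/\log(1/h)\rceil$. A maximal $h$-separated subset of the unit ball of $\mathbb R^l$ is an $h$-cover, so by volume it has at least $h^{-l}\ge s$ points. Choose $s$ of them, $\mathbf v_1,\dots,\mathbf v_s$. The matrix with entries $1-\|\mathbf v_i-\mathbf v_j\|^2/h^2$ has unit diagonal, off-diagonal entries in $[-4/h^2,0]$, and rank at most $l+2$.

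If $\delta\ge16$, take $s=n$ and $h=2/\sqrt\delta$. The rank is $O\{1+\log n/\log(1+\delta)\}=O\{\Phi(n,\delta)\}$.

If $\delta<16$, take $h=1/2$ and $s=\lceil n\delta/16\rceil\le n$. Form a block diagonal matrix from at most $2n/s$ such blocks, each of size at most $s$. Each column has negative mass at most $16(s-1)\le n\delta$. The rank is at most

$$\frac{2n}{s}(3+\log_2s)=O\{\log(1+n\delta)/\delta\}=O\{\Phi(n,\delta)\}.$$

*Proof of (ii).* We have $\Phi(n,\delta)\le n$ and $\Phi(n,\delta)\le1+\log n/\log(1+\delta)$. It therefore suffices to prove $r\log(1+\delta)\ge\kappa\log n$ for $n\ge n_0(p,L)$. Put

$$q=\min(1,2/p),\qquad \alpha=(q-1/p)/5>0 .$$

If $r\ge n^{1/p+\alpha}$, then $r\log(1+\delta)\ge n^\alpha\log2$, and we are done. Assume instead that $r<n^{1/p+\alpha}$, and put $m=\lceil rn^\alpha\rceil$. Then $m\le2rn^\alpha$, and $m\le n$ because $1/p+2\alpha<1$.

Write $M=I-N+F$, where $N$ and $F$ are the negative and positive off-diagonal parts. The hypothesis on the columns gives the Frobenius bound $\|F\|_{\mathrm F}^2\le L^2n^{2-q}$. A uniformly random $m$-subset $S$ contains a given pair of distinct indices with probability at most $(m/n)^2$. By Markov's inequality, some $S$ has principal submatrices satisfying both

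$$\sum_{i,j\in S}N_{ij}\le3\delta m^2,\qquad \|F_S\|_{\mathrm F}^2\le3L^2m^2n^{-q}.$$

Let $F_0$ retain the $r$ largest singular values of $F_S$, and put $E=F_S-F_0$. Then

$$\|E\|_{\mathrm{op}}^2\le\|F_S\|_{\mathrm F}^2/r\le12L^2r\,n^{2\alpha-q}\le12L^2n^{-2\alpha}.$$

The matrix $M_S-F_0=I-N_S+E$ has rank at most $2r$. Lemma 8 gives

$$e^{-42}(1+3\delta)^{-56r}\le(56+32L)\,n^{-\alpha}.$$

Hence $168\,r\log(1+\delta)\ge\alpha\log n-42-\log(56+32L)$, as required. ∎

## Appendix H. Proof of Lemma 8

Inequality (3) is trivial if $\varepsilon>1/2$. Assume $\varepsilon\le1/2$, so that $M_{jj}\ge1/2$ for every $j$. Increasing $r$ weakens (3), so we may take $r$ to be the rank.

Let $W$ be the column space of $M$, and put $H=1+m\delta$. Define

$$\psi(\mathbf z)=\sum_i\{(z_i)_++(z_i)_-/H\}.$$

Let $\mathbf Z$ have density proportional to $e^{-\psi}$ with respect to Lebesgue measure on $W$. Set $\xi_i(\mathbf z)=1$ if $z_i>0$, and $\xi_i(\mathbf z)=-1/H$ otherwise. Then $\psi(\mathbf z)=\langle\xi,\mathbf z\rangle$ and $\|\xi\|_2\le\sqrt m$.

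No coordinate vanishes identically on $W$. So, almost everywhere, the derivative of $\psi$ in a direction $\mathbf v\in W$ is $\langle\xi,\mathbf v\rangle$. Integration by parts gives

$$\mathbb E\operatorname{div}U(\mathbf Z)=\mathbb E\langle\xi(\mathbf Z),U(\mathbf Z)\rangle \tag{10}$$

for every locally Lipschitz field $U:W\to W$ that, together with its derivative, grows at most polynomially. The choice $U(\mathbf z)=\mathbf z$ gives $\mathbb E\psi(\mathbf Z)=r$. Therefore

$$\sum_j\Pr(Z_j\ge1)\le r,\qquad \sum_j\mathbb E(Z_j)_-\le Hr. \tag{11}$$

Let $J=\{j:\sum_iN_{ij}\le2m\delta\}$, so that $|J|\ge m/2$. For $j\in J$,

$$(M^T\xi)_j=\xi_j-\sum_iN_{ij}\xi_i+(E^T\xi)_j\le3+|(E^T\xi)_j|. \tag{12}$$

Fix $j\in J$ and define

$$G(t)=\{1+(1-t)_+/r\}^{-14r},\qquad U(\mathbf z)=G(z_j)\,(4M\mathbf e_j-\mathbf z/r).$$

The divergence of $U$ on $W$ is $G'(z_j)(4M_{jj}-z_j/r)-G(z_j)$. For $t<1$ we have

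$$G'(t)\{1+(1-t)/r\}=14\,G(t),\qquad 4M_{jj}-t/r\ge1+(1-t)/r .$$

For $t>1$ we have $G(t)=1$ and $G'(t)=0$. Thus, almost everywhere,

$$\operatorname{div}U\ge13\,G(z_j)-14\cdot\mathbf 1\{z_j\ge1\}.$$

On the other hand, (12), $\psi\ge0$ and $0<G\le1$ give

$$\langle\xi,U\rangle\le12\,G(z_j)+4|(E^T\xi)_j| .$$

Substituting these two bounds in (10), we obtain

$$\mathbb E\,G(Z_j)\le14\Pr(Z_j\ge1)+4\,\mathbb E|(E^T\xi)_j| .$$

Now $\|E^T\xi\|_1\le\sqrt m\,\|E^T\xi\|_2\le\varepsilon m$. Averaging over $J$ and using (11) gives

$$\frac1{|J|}\sum_{j\in J}\mathbb E\,G(Z_j)\le28\,r/m+8\varepsilon. \tag{13}$$

It remains to bound the left side from below. By (11) and $r\le m$, the average of $\mathbb E(1-Z_j)_+$ over $J$ is at most $1+2Hr/m\le3+2r\delta$. The function $x\mapsto(1+x/r)^{-14r}$ is convex and decreasing on $[0,\infty)$. By Jensen's inequality, the left side of (13) is at least

$$(1+3/r+2\delta)^{-14r}\ge(1+3/r)^{-14r}(1+\delta)^{-28r}\ge e^{-42}(1+\delta)^{-28r}.$$

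This proves (3). ∎
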